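# Path Kernels and the Limits of Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the on-line shortest path problem with edge distances in $[0,1]$. A multiplicative update gives every edge a factor and then renormalizes the path weights. For Hedge, the resulting loss bound contains the depth $D$ of the graph. We ask whether better factors can remove it. Call a deterministic algorithm *$m$-local* if the unnormalized weight of an edge is any positive measurable function of its own past distances and of all distances that are at least $m$ trials old. Consider graphs with at most $M$ edges, $M\ge 3D$, in which every path has $D$ edges. We show that on the worst such graph the best $m$-local algorithm has regret
$$\Theta\Big(D\sqrt{\min\{m,D\}\,T\ln(M/D)}\Big),$$
provided that the number of trials $T$ is at least a constant times $D^{13}\ln(M/D)$. For $m\ge D$ this is the rate of Hedge, which is $\sqrt D$ times the rate of unrestricted algorithms. We also find, for every acyclic graph, the smallest number that can replace $D$ in the update and the bound of Hedge for all product-form priors.

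## 1 Introduction

Fix an acyclic digraph with a source and a sink. Its depth $D$ is the largest number of edges on a source-to-sink path. In trial $t$ every edge $e$ receives a distance $d_{t,e}\in[0,1]$, a path $P$ has length $d_t(P)=\sum_{e\in P}d_{t,e}$, and the algorithm pays the expected length $L_t$ of a random path. Takimoto and Warmuth [TW02] run Hedge [LW94, FS97] over all paths by multiplying the weight of $e$ by $\beta^{d_{t,e}/\rho}$ and renormalizing with Weight Pushing [Moh98]. For $\rho=D$, a prior $w_1$ and every path $P$, they obtain
$$\sum_{t=1}^T L_t\le\frac{\ln(1/\beta)}{1-\beta}\sum_{t=1}^T d_t(P)+\frac{\rho}{1-\beta}\ln\frac1{w_{1,P}}. \tag{1}$$
We call $\rho$ the *range factor*. They also observe that $\rho=1$ suffices for the chain $(e_1+e_1')\cdots(e_n+e_n')$, although its depth is $n$. This raises two questions. On which graphs can Hedge do without the depth? And where it cannot, would other edge factors do better?

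The first question has an exact answer. The smallest range factor that is valid for all product-form priors is the largest length of a subpath that has an internally disjoint alternative.

The second question is our main subject. Weight Pushing accepts any positive factors, so there is much to try. An edge could have its own learning rate and tune it from its own history. It could use a nonexponential factor, or extrapolate its distances as in optimistic Hedge [FLLK22]. Older statistics of the whole graph could be used for tuning, and the algorithm could occasionally restart. We show that no deterministic rule of this kind helps once a single bypass is added to the chain:
$$G_n=(e_1+e_1')\cdots(e_n+e_n')+f_1\cdots f_n .$$
If an edge learns the distances of the other edges $m$ trials late, the range factor on $G_n$ is $\Omega(\min\{m,D\})$. The corresponding regret bound is tight for $T$ at least polynomial in $D$. It survives even if the edges may pool all their information in $T/(16D^4)$ adaptively chosen trials.

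The closest earlier result is due to Audibert, Bubeck and Lugosi [ABL14, Theorem 1]. On a certain subset of $\{0,1\}^d$, Hedge with the uniform prior and any fixed learning rate has regret $\Omega(d^{3/2}\sqrt T)$, while Component Hedge [KWK10] achieves $O(d\sqrt T)$. We borrow their tension between one large choice and many small ones. Their theorem concerns a one-parameter family of algorithms, whereas ours allows a separate function of the history for every edge and trial, with no smoothness or monotonicity assumed. Gravin, Peres and Sivan [GPS17] bound the leading constant for families of Hedge algorithms in the ordinary expert setting. Fan et al. [FMJ+25] show that Hedge is nearly optimal under a different normalization, in which the total loss of each path is bounded. Weinberger and Ordentlich [WO02] show that delaying *all* feedback by $m$ trials costs a factor $\sqrt m$. Their lower bound does not apply here, because every distance enters the very next prediction. Indeed, on the chain without the bypass our delay costs nothing.

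After the definitions in Section 2, we determine the range factor of Hedge (Section 3). We then prove the lower bound for local updates and give a matching algorithm (Section 4). Finally we extend the lower bound to edges that see a neighborhood, and show by example that it needs determinism (Section 5).

## 2 Preliminaries

Graphs are acyclic, may have parallel edges, and have every edge on some source-to-sink path. A *path* runs from the source to the sink, and a *subpath* may have any endpoints. A graph is *layered* if all paths have $D$ edges. In regular expressions, $+$ is parallel composition and concatenation is series composition.

Trial $t=1,\dots,T$ has three steps.

1. The algorithm chooses edge weights $v_{t,e}$. They define the *product-form* distribution $w_{t,P}\propto\prod_{e\in P}v_{t,e}$. Let $x_{t,e}$ be the probability that the random path contains $e$.
2. The distance vector $d_t$ is revealed.
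3. The algorithm loses $L_t=x_t\cdot d_t$.

The *regret* is $\sum_tL_t-\min_P\sum_td_t(P)$. Weight Pushing does not change the path distribution. So for an update with factors $b_{t,e}$ we may take $v_{t,e}=v_{1,e}\prod_{s<t}b_{s,e}$.

Let $1\le m\le\infty$. An algorithm is **$m$-local** if each $v_{t,e}$ is a positive measurable function of
$$d_{1,e},\dots,d_{t-1,e}\qquad\text{and}\qquad d_1,\dots,d_{t-m}.$$
The function is deterministic and may depend on $t$, $e$, $T$ and the graph.

We also allow *broadcasts*. Before each trial, a deterministic monitor who sees the entire past decides whether to broadcast. Let $\sigma(t)$ be the last trial up to $t$ that was preceded by a broadcast, or $1$ if there is none. Then $v_{t,e}$ may in addition depend on $\sigma(t)$ and $d_1,\dots,d_{\sigma(t)-1}$. For example, a restart in a doubling scheme takes one broadcast.

Throughout, $\|\cdot\|$ is the Euclidean norm and $O(\cdot)$ hides absolute constants.

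## 3 The Range Factor of Hedge

A *bubble* is a pair of distinct subpaths with the same endpoints and no other common node. For a graph with at least two paths, let $B$ be the largest number of edges on one side of a bubble. The chain has $B=1$, and $G_n$ has $B=n$. In this section priors may give some edges weight zero.

**Lemma 1.** *For every product-form distribution and all distances in $[0,1]$, we have $\operatorname{Var}d(P)\le B\,\mathbb E\,d(P)$.*

*Proof.* Draw two independent paths $P,Q$. Their common nodes cut them into segments $P_1,P_2,\dots$ and $Q_1,Q_2,\dots$. Each pair $(P_i,Q_i)$ is a common edge or a bubble. Put $Y_i=d(P_i)-d(Q_i)$, with $Y_i=0$ if there is no $i$-th segment.

Exchanging $P_i$ and $Q_i$ is an involution that preserves the probability of the pair and its common nodes. It negates $Y_i$ and fixes every other $Y_j$. Hence $\mathbb E\,Y_iY_j=0$ for $i\ne j$. Since $|Y_i|\le B$ and $|Y_i|\le d(P_i)+d(Q_i)$,
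$$\operatorname{Var}d(P)=\tfrac12\,\mathbb E\sum_iY_i^2\le\tfrac B2\,\mathbb E\big(d(P)+d(Q)\big)=B\,\mathbb E\,d(P).\qquad\square$$

Exchanging segments is a classical device [GV85]. Variance bounds that hold under all reweightings are studied in [AASV21] under the name of fractional log-concavity.

**Theorem 1.** *Let $0<\beta<1$ and $\rho>0$. Hedge with factors $\beta^{d_{t,e}/\rho}$ satisfies (1) for all product-form priors and all distance sequences if and only if $\rho\ge B$.*

*Proof.* Let $\rho\ge B$ and $\eta=\ln(1/\beta)/\rho$. Let $\ell(s)$ be the mean of $d_t(P)$ under the distribution proportional to $w_{t,P}e^{-sd_t(P)}$. This distribution has product form, and $-\ell'(s)$ is the variance of $d_t(P)$ under it. Lemma 1 gives $\ell'\ge-\rho\ell$, so $\ell(s)\ge L_te^{-\rho s}$. Therefore
$$-\ln\sum_Pw_{t,P}e^{-\eta d_t(P)}=\int_0^\eta\ell(s)\,ds\ge\frac{1-\beta}{\rho}L_t. \tag{2}$$
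The left sides telescope, and their sum is at most $\ln(1/w_{1,P})+\eta\sum_td_t(P)$ for every $P$. This gives (1).

Now let $\rho<B$. Extend a largest bubble to two paths $P,Q$ that agree outside it, with $|P\setminus Q|=B$. The prior with mass $\epsilon$ on $P$ and $1-\epsilon$ on $Q$ has product form. In every trial give distance $1$ to the edges of $P\setminus Q$ and $0$ to all others. Then $L_t\ge B\epsilon\beta^{(t-1)B/\rho}$. Letting $T\to\infty$ and then $\epsilon\to0$ in (1) for the path $Q$ would give
$$\frac{B}{1-\beta^{B/\rho}}\le\frac{\rho}{1-\beta}.$$
This is false, because $1-\beta^z<z(1-\beta)$ for $z>1$. $\square$

The chain is explained in [TW02] by its series decomposition, but $B$ can be much smaller than $D$ without such a decomposition. Take nodes $z_0,\dots,z_k$ with $k\ge2$. Join $z_i$ to $z_{i+1}$ by a subpath of $k$ edges, and to $z_{i+2}$ by one edge. No inner node lies on all paths, and $D=k^2$. One side of a bubble cannot have both $z_i$ and $z_{i+1}$ as inner nodes, since the other side could not get past them. So it contains at most two of the long subpaths, and $B\le3k=3\sqrt D$.

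## 4 A Lower Bound for Local Updates

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $D\ge1$ and $M\ge3D$ there is a layered series parallel graph of depth $D$ with at most $M$ edges such that, for every $m$ and every $T\ge CD^{13}\ln(M/D)$, every $m$-local algorithm has regret at least*
$$c\,D\sqrt{\min\{m,D\}\,T\ln(M/D)}$$
*on some distance sequence. This remains true if the algorithm may make up to $T/(16D^4)$ broadcasts.*

The adversary works in blocks that are shorter than the delay. If the edges react strongly to their own distances, their reactions add up along the chain and make the choice between chain and bypass unstable. If they react weakly, they miss a drift that favors every $e_i$ over $e_i'$, or the reverse. The difficulty is that an edge may react quite differently to noise and to drift, and that reactions of different edges may cancel. We handle this by hiding the drift under noise.

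In Sections 4.1 and 4.2, distances lie in $[-2,2]$. On a layered graph, the map $d\mapsto(d+2)/4$ returns them to $[0,1]$ and divides the regret by $4$.

### 4.1 One Block

Consider $h$ trials on $G_n$. A *block rule* consists of positive measurable weights $v_{t,e}(u)$, where $u\in[-2,2]^h$ is the distance sequence of $e$ itself and $v_{t,e}(u)$ depends only on $u_1,\dots,u_{t-1}$.

For $q\in[0,1]$, let $\bar x=\bar x(q)$ be the unit flow with
$$\bar x_{e_i}=q/2,\qquad\bar x_{e_i'}=(1-q)/2,\qquad\bar x_{f_i}=1/2.$$
The *excess* of a sequence $d_1,\dots,d_t$ is $\sum_{s\le t}(x_s-\bar x)\cdot d_s$. Given $g>0$, the sequence is *safe* if every prefix, including the sequence itself, has excess at least $-n^3g$.

**Lemma 2.** *There is an absolute constant $0<c_0\le1/8$ such that the following holds. Let $1\le h\le\max\{1,c_0n\}$, $0<g\le c_0/n^4$ and $q\in[1/4,3/4]$. Then every block rule admits one of the following:*

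*(a) a safe sequence of length at most $h$ with excess at least $g$;*

*(b) a safe sequence of length $h$ with excess at least $-g$, in which $d_{t,e_i}-d_{t,e_i'}$ has the same value, $+1$ or $-1$, for all $i$ and $t$.*

*Proof.* If $h=1$, give all $e_i$ the same distance $\pm1$ and all other edges $0$. One of the two signs has nonnegative excess, which gives (b). So let $2\le h\le c_0n$. In particular $n\ge2/c_0$. The constants hidden below do not depend on $c_0$.

Assume that no sequence of type (a) exists. Let $W_t$ be $g$ minus the excess after $t$ trials. After any safe sequence of length $t-1<h$,
$$|(x_t-\bar x)\cdot d|<W_{t-1}\quad\text{for every distance vector }d. \tag{3}$$
Otherwise appending $d$ or $-d$ would give (a). In particular $0<W_t<2W_{t-1}$, whatever $d_t$ is.

We use $n+1$ pairs $(F,F')$ of edge sets. The *inner pairs* are $(\{e_i\},\{e_i'\})$. In the *outer pair*, $F$ is the whole chain and $F'$ is the bypass. Write $x(F)=\sum_{e\in F}x_e$. Both $\bar x(F)$ and $\bar x(F')$ are at least $\mu$, where $\mu=1/8$ for an inner pair and $\mu=n/2$ for the outer pair.

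For each pair we define maps $A,A':[-2,2]^h\to\mathbb R^h$. For the $i$-th inner pair let
$$A_t(u)=\ln\frac{v_{t,e_i}(u)}{q},\qquad A'_t(u)=\ln\frac{v_{t,e_i'}(u)}{1-q},$$
and for the outer pair let
$$A_t(u)=\sum_i\ln\big(v_{t,e_i}(u)+v_{t,e_i'}(u)\big),\qquad A'_t(u)=\sum_i\ln v_{t,f_i}(u).$$
If all edges of $F$ receive the sequence $u$ and all edges of $F'$ receive $u'$, then
$$A_t(u)-A'_t(u')=\ln\frac{x_t(F)}{\bar x(F)}-\ln\frac{x_t(F')}{\bar x(F')}. \tag{4}$$

Let $\psi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\psi(z)=0$ elsewhere. Let $\xi,\xi'\in[-1,1]^h$ be independent vectors with independent coordinates of density $\psi^2$. Each coordinate has mean $0$ and variance $1/3-2/\pi^2>1/8$. We write $\theta+\xi$ for the vector obtained by adding the scalar $\theta$ to every coordinate.

*Step 1: the two sides of a pair agree under independent noise.* Fix a pair and put $\omega=51g/\mu$. We claim that for $|\theta|\le1$ and $1/(24n)\le\delta\le1/4$,
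$$\Pr\big(\|A(\theta+\xi)-A'(\theta+\xi')\|>\omega/\delta\big)\le\delta. \tag{5}$$

Give $\theta+\xi$ to the edges of $F$, $\theta+\xi'$ to those of $F'$, and the constant $\theta$ to all others. Put $X_t=x_t(F)-\bar x(F)$ and $X'_t=x_t(F')-\bar x(F')$. The graph is layered, so $\theta$ contributes nothing to the excess, and
$$W_t-W_{t-1}=-X_t\xi_t-X'_t\xi'_t.$$
Since $X_t$ and $X_t'$ are determined before trial $t$, $W$ is a martingale with $W_0=g$. We follow the usual proof of Burkholder's weak-type inequality [Bur66].

Let $\lambda=17g/\delta$, so that $g<\lambda\le408ng$. For small $c_0$ we have $\lambda\le n^3g$ and $\lambda\le\mu/2$. Let $\tau$ be the first $t$ with $W_t\ge\lambda$, or $h$ if there is none. The sequence is safe up to time $\tau-1$, so (3) gives $0<W_\tau<2\lambda$. From $\mathbb EW_\tau=g$ we get $\Pr(\tau<h)\le g/\lambda$ and
$$\frac18\,\mathbb E\sum_{t\le\tau}\big(X_t^2+X_t'^2\big)\le\mathbb EW_\tau^2\le2\lambda g.$$
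By Markov's inequality, $\|X\|^2+\|X'\|^2\le\lambda^2$ except with probability at most $g/\lambda+16g/\lambda=\delta$.

On this event $|X_t|,|X'_t|\le\mu/2$. Since $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$, equation (4) bounds the norm in (5) by
$$2(\|X\|+\|X'\|)/\mu\le3\lambda/\mu=\omega/\delta.$$

*Step 2: neither side depends much on the drift.* We claim that there is one vector $y\in\mathbb R^h$ such that, for all $\theta$ and $\delta$ as above, each of
$$\|A(\theta+\xi)-y\|,\qquad\|A'(\theta+\xi)-y\|$$
exceeds $\omega(44\sqrt h+2/\delta)$ with probability at most $2\delta$. We pass through drifts that are statistically close, as in the lower bound for reproducible bias estimation [ILPS22].

Since $\int\psi'^2=\pi^2/4$,
$$\alpha(s):=\int\psi(z)\psi(z-s)\,dz=1-\tfrac12\int\big(\psi(z)-\psi(z-s)\big)^2dz\ge1-\frac{\pi^2s^2}{8}.$$
The laws of $\theta+\xi$ and $\theta+s+\xi$ have Hellinger affinity $\alpha(s)^h$. For $|s|\le1/(4\sqrt h)$, their total variation distance is therefore at most
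$$\sqrt{1-\alpha(s)^{2h}}\le\pi|s|\sqrt h/2<1/2.$$

Apply (5) with $\delta=1/4$ and fix a suitable value of $\xi'$. For each $\theta$ this gives a vector $y_\theta$ such that the set $\{u:\|A(u)-y_\theta\|\le4\omega\}$ contains $\theta+\xi$ with probability at least $3/4$. If two drifts differ by at most $1/(4\sqrt h)$, the total variation bound shows that their sets intersect. Their vectors are then at distance at most $8\omega$.

At most $5\sqrt h$ such steps lead from $0$ to any $\theta\in[-1,1]$. With $y=y_0$ we obtain
$$\Pr\big(\|A(\theta+\xi)-y\|\le44\omega\sqrt h\big)\ge3/4.$$
The event $\|A'(\theta+\xi')-y\|>\omega(44\sqrt h+1/\delta)$ is independent of this one, and together they imply the event in (5). So it has probability at most $4\delta/3\le1/3$. Repeating the argument with the roles exchanged shows that $\|A(\theta+\xi)-y\|>\omega(44\sqrt h+2/\delta)$ has probability at most $3\delta/2$. This proves the claim.

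*Step 3: fixing the noise.* Apply Step 2 to both maps of every inner pair, with $\theta\in\{-1,0,1\}$ and $\delta=1/(24n)$. Apply it also to the map $A$ of the outer pair, with $\theta=\pm1$ and $\delta=1/16$. The failure probabilities sum to at most $1/2+1/4$. Fix one $\xi$ for which all these bounds hold.

For the $i$-th inner pair put $a_i^\theta=A(\theta+\xi)-y$ and $b_i^\theta=A'(\theta+\xi)-y$. Then $\|a_i^\theta\|,\|b_i^\theta\|=O(gn)$, and
$$v_{t,e_i}(\theta+\xi)=\gamma_{i,t}\,q\,e^{a^\theta_{i,t}},\qquad v_{t,e_i'}(\theta+\xi)=\gamma_{i,t}\,(1-q)\,e^{b^\theta_{i,t}}, \tag{6}$$
where $\gamma_{i,t}>0$ does not depend on $\theta$. The squares of all the numbers $a^\theta_{i,t},b^\theta_{i,t}$ sum to $O(g^2n^3)$.

For the outer pair we have $\|A(1+\xi)-A(-1+\xi)\|=O(g\sqrt h/n)$. By Cauchy–Schwarz, the coordinates of this vector sum to $O(gh/n)$ in absolute value. Substitute (6) and use
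$$\ln\big(qe^a+(1-q)e^b\big)=qa+(1-q)b+O(a^2+b^2),$$
which holds for all real $a,b$. The factors $\gamma_{i,t}$ cancel, and we find that
$$Z:=\sum_{i,t}\Big(q\,(a^{1}_{i,t}-a^{-1}_{i,t})+(1-q)(b^{1}_{i,t}-b^{-1}_{i,t})\Big)$$
satisfies
$$|Z|=O(gh/n+g^2n^3). \tag{7}$$

*Step 4: a drift that the rule misses.* We consider four candidate sequences, indexed by
$$(\theta,\theta')=(1,0),\ (-1,0),\ (0,1),\ (0,-1).$$
Every $e_i$ receives $\theta+\xi$, every $e_i'$ receives $\theta'+\xi$, and every $f_i$ receives $q\theta+(1-q)\theta'+\xi$.

Fix a candidate. Let $p_t$ be the probability of taking the chain, and let $q_{i,t}$ be the conditional probability of then taking $e_i$. The excess in trial $t$ is exactly
$$(\theta-\theta')\,p_t\sum_i(q_{i,t}-q). \tag{8}$$
Put $z_{i,t}=a^\theta_{i,t}-b^{\theta'}_{i,t}$. By (6), $q_{i,t}=qe^{z_{i,t}}/(qe^{z_{i,t}}+1-q)$. Hence
$$|q_{i,t}-q|\le|z_{i,t}|/4,\qquad q_{i,t}-q=q(1-q)z_{i,t}+O(z_{i,t}^2).$$
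It follows that $U:=\sum_{i,t}|q_{i,t}-q|=O(gn^2\sqrt h)$. For small $c_0$ this is at most $n^3g$. So the candidate is safe, and $W_t\le g+U$ throughout.

Now use (3) with distance $1$ on the chain and $0$ on the bypass. It gives $n|p_t-1/2|\le g+U$. Replacing $p_t$ by $1/2$ in (8) therefore changes the total excess by at most $U(g+U)/n=O(g^2n^4)$. Thus the candidate has excess
$$(\theta-\theta')\,\frac{q(1-q)}2\sum_{i,t}\big(a^\theta_{i,t}-b^{\theta'}_{i,t}\big)+O(g^2n^4).$$

Average the four candidates with weights $q/2,\ q/2,\ (1-q)/2,\ (1-q)/2$. The terms $a^0$ and $b^0$ cancel, and the average is $q(1-q)Z/4+O(g^2n^4)$. By (7), its absolute value is
$$O(gh/n+g^2n^4)=O(c_0g).$$
For small $c_0$, some candidate therefore has excess at least $-g$. It is of type (b). $\square$

### 4.2 Putting the Blocks Together

*Proof of Theorem 2.* Put $n=D$ and $k=\lfloor\log_2(M/D-1)\rfloor$. Then $k\ge1$ and $k=\Theta(\ln(M/D))$. The graph is $G_n$ with each pair $e_i,e_i'$ replaced by $2^k$ parallel edges, labeled by the strings in $\{0,1\}^k$. It has $n(2^k+1)\le M$ edges. Let
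$$h=\max\{1,\min\{m,\lfloor c_0n\rfloor\}\},\quad T'=\lfloor T/k\rfloor,\quad\kappa=\frac1{2\sqrt{hT'}},\quad g=\frac{n\kappa h^2}8 .$$
For large $C$ we have $T'\ge n^{13}/c_0^2$. This implies $g\le c_0/n^4$ and $4h\kappa\le1/4$.

The adversary plays $k$ phases of $T'$ trials and gives distance $0$ in all unused trials. In phase $l$, the edges at position $i$ whose $l$-th bit is $0$ all receive the same distances. We treat them as one edge $e_i$ whose weight is the sum of theirs. The other edges at that position form $e_i'$. So each phase is played on $G_n$.

A phase consists of blocks $j=1,2,\dots$ with parameters $q_j$, starting from $q_1=1/2$. At the start of a block, fix the past and the current value of $\sigma$. Since $h\le m$, the weight functions of the next $h$ trials for this value of $\sigma$ form a block rule. The adversary plays the sequence that Lemma 2 provides for this rule and $q=q_j$. If a broadcast occurs before the sequence is finished, the block ends there and is called *interrupted*.

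Let $\varepsilon_j$ be the excess of the trials actually played in block $j$, and put
$$\Delta_j=\frac1n\sum_{t\in\text{block }j}\ \sum_i(d_{t,e_i}-d_{t,e_i'}),\qquad q_{j+1}=q_j-\kappa\Delta_j.$$
The phase stops after $\lfloor T'/h\rfloor$ blocks, or as soon as $q_{j+1}\notin[1/4,3/4]$. Call the last value $q^*$. Since $\kappa|\Delta_j|\le4h\kappa\le1/4$, we have $q^*\in[0,1]$.

In block $j$, the loss of $\bar x(q_j)$ minus that of $\bar x(q^*)$ is $\frac n2(q_j-q^*)\Delta_j$. As in the analysis of gradient descent [Zin03],
$$2\kappa(q_j-q^*)\Delta_j=(q_j-q^*)^2-(q_{j+1}-q^*)^2+\kappa^2\Delta_j^2.$$
Summing over the phase gives
$$\sum_t(x_t-\bar x(q^*))\cdot d_t=\sum_j\Big(\varepsilon_j+\frac{n\kappa\Delta_j^2}4\Big)+\frac{n(q^*-1/2)^2}{4\kappa}. \tag{9}$$

A completed block of type (a) contributes at least $g$ to the sum over $j$. A completed block of type (b) has $|\Delta_j|=h$ and contributes at least $-g+2g=g$. By safety, an interrupted block contributes at least $-n^3g\ge g-2n^3g$.

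Put
$$R=\frac{n\sqrt{hT'}}{32}=\frac{gT'}{2h}=\frac n{64\kappa}.$$
Either the phase has $\lfloor T'/h\rfloor\ge T'/(2h)$ blocks, or the last term of (9) is at least $R$. In both cases (9) is at least $R-2n^3gS$, where $S$ is the number of interrupted blocks in the phase.

Over all phases, at most $T/(16n^4)\le kT'/(8n^4)$ blocks are interrupted. Since $h\le n$, the sum of (9) over the phases is at least $kR/2$.

The comparison flows of all phases come from a single distribution on paths. With probability $1/2$ take the bypass. Otherwise draw a string whose $l$-th bit is $0$ with the probability $q^*$ of phase $l$, and take the edges with that label. The best path is at least as good as this distribution, so the regret is at least $kR/2$. Finally, $kT'\ge T/2$ and $h\ge(c_0/2)\min\{m,n\}$. Hence $kR/2=\Omega\big(n\sqrt{\min\{m,n\}\,Tk}\big)$. $\square$

We can restate the theorem in terms of the range factor.

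**Corollary 1.** *Suppose that on the graph of Theorem 2, for every $\beta$ and $T$, some $m$-local algorithm satisfies (1) with the uniform prior. Then $\rho\ge(c^2/4)\min\{m,D\}$.*

*Proof.* A path of a layered graph takes one edge from each of $D$ layers. So the number $N$ of paths is at most $(M/D)^D$. For $\beta=1-\epsilon\ge1/2$, bound (1) gives regret at most $\epsilon DT+\rho D\ln(M/D)/\epsilon$. For large $T$, the best $\epsilon$ makes this $2D\sqrt{\rho T\ln(M/D)}$. Now compare with Theorem 2. $\square$

### 4.3 A Matching Algorithm

Known algorithms show that Theorem 2 is tight.

**Theorem 3.** *On every layered graph of depth $D$ with at most $M$ edges, and for all $m$ and $T$, some $m$-local algorithm without broadcasts has regret at most $D\sqrt{2\min\{m,D\}\,T\ln(M/D)}$.*

*Proof.* Hedge with the uniform prior is $\infty$-local. Tuned for $T$, it has regret at most $D\sqrt{(T/2)\ln N}$ [CL06, Theorem 2.2]. Since $\ln N\le D\ln(M/D)$, this settles the case $m\ge D$.

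Component Hedge tuned for $T_0$ trials has regret at most $D\sqrt{2T_0\ln(M/D)}$ ([KWK10]; see [ABL14, Theorem 3] with the exact losses). It predicts with a positive unit flow, which we realize by making the transition probabilities at each node proportional to the flow. As in [WO02], run $m$ copies in rotation. The copy that plays trial $t$ has seen only trials up to $t-m$, so the algorithm is $m$-local. Its regret is at most the sum of the regrets of the copies, and their horizons $T_j$ satisfy $\sum_j\sqrt{T_j}\le\sqrt{mT}$. $\square$

## 5 Allowing Neighborhoods and Random Weights

One might hope to escape the lower bound by letting nearby edges cooperate. Define the *separation* of two edges as the least number of edges on an undirected route from an endpoint of one to an endpoint of the other. An algorithm is *$(m,r)$-local* if $v_{t,e}$ may also depend on all past distances of the edges at separation less than $r$ from $e$. For $r=1$, this lets each node set its outgoing weights from the histories of all its incident edges.

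**Corollary 2.** *Let $r,n\ge1$ and $D=3rn$. There is a layered series parallel graph of depth $D$ with $3D$ edges on which, for $T\ge2Cn^{13}$, every $(m,r)$-local algorithm has worst-case regret $\Omega\big(D\sqrt{\min\{m,D/r\}\,T}\big)$.*

*Proof.* Replace each edge of $G_n$ by a subpath of $3r$ edges. Give the middle $r$ edges the distance of the original edge, and give the others distance $0$. Every edge has separation at least $r$ from the middle third of every other subpath. So the products of the weights along the subpaths define an $m$-local algorithm on $G_n$, whose regret is $1/r$ times that of the given algorithm. Apply Theorem 2 with depth $n$ and $M=3n$, where its graph is $G_n$. $\square$

Suppose, for example, that the information used to compute the factors travels one hop per trial. Such an algorithm is $(r,r)$-local for every $r$. Taking $r=n$ gives regret $\Omega(D^{5/4}\sqrt T)$, on a graph where $O(D\sqrt T)$ is attainable.

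Determinism, in contrast, cannot be dropped if the distances are fixed in advance. One random perturbation, in the spirit of [KV05], is enough on $G_n$.

**Proposition 1.** *On $G_n$, run Hedge with factors $e^{-d_{t,e}/\sqrt T}$. Start with weight $e^z$ on $f_1$, where $z$ is uniform in $[0,n]$, and with weight $1$ on all other edges. For distances in $[0,1]$ that do not depend on $z$, the expected regret is at most $3n\sqrt T$.*

*Proof.* Let $\eta=1/\sqrt T$, and let $\ell(s)$ be as in the proof of Theorem 1. Under the distribution that defines $\ell(s)$, the chain has probability $p=1/(1+\gamma e^z)$, where $\gamma$ does not depend on $z$. Given the chain, its $n$ choices are independent. So the variance $-\ell'(s)$ is at most $n/4+p(1-p)n^2$.

Since $|dp/dz|=p(1-p)$, the mean of $p(1-p)$ over $z$ is at most $1/n$. Hence $\mathbb E\,\ell(s)\ge\mathbb E\,L_t-5ns/4$. Also $\ln(1/w_{1,P})\le\ln(2^n+e^n)\le2n$ for every $P$. Summing the equality in (2) over $t$ now bounds the expected regret by $2n/\eta+5n\eta T/8\le3n\sqrt T$. $\square$

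## 6 Conclusion

For Hedge with product-form priors, the depth in the bound of [TW02] can be replaced by the longest side of a bubble, and by nothing smaller. On the worst layered graphs, and for polynomially long horizons, no other deterministic local rule improves the order of the regret of Hedge. Sharing the distances with delay $m$ gives a range factor of order $\min\{m,D\}$.

We have not tried to optimize the exponent $13$ in the condition on $T$. We also do not know the best regret of local updates on each individual graph, or whether $D^{5/4}\sqrt T$ is the right order when information travels one hop per trial.
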